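# Ultra high dimensional generalised additive model with binary response: minimax rates and the exceptional probit link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for sparse generalised additive models with a binary response when the number $s$ of nonzero components grows polynomially with the sample size $n$. The success probability is not assumed to be bounded away from 0 and 1. For every smooth link with exponentially light tails other than the probit, the rate is that of the classical additive model with $n$ replaced by $n/R$, where $R\lesssim\sqrt s$ is the signal strength. For the probit link there is an additional term, which we also determine up to constants. There are thus regimes in which the logistic model can be estimated consistently and the probit model cannot. The rates are attained under a uniform design by a two step method. A constrained group lasso estimates the components up to a common factor, and this factor is then recovered from cumulants of the latent error. We also find the minimal signal strength for consistent selection, which has the same order for all these links.

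## 1 Introduction

The aim of this work is to find what a non-identity link costs when the number of nonzero components diverges. We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\{0,1\}$ from the generalised additive model (Hastie and Tibshirani, 1986)

$$P(Y=1\mid X)=F(f(X)),\qquad f(x)=\alpha+\sum_{j=1}^p f_j(x_j).\tag{1}$$

Here $F$ is a known distribution function, the $f_j$ have smoothness $d$, and at most $s$ of them are nonzero. We allow $\log p$ to grow like a power of $n$.

The identity link is well understood. Meier et al. (2009) studied penalised estimation, Huang et al. (2010) studied selection, and Raskutti et al. (2012) obtained the minimax rate

$$s\left(n^{-\frac{2d}{2d+1}}+\frac{\log p}{n}\right).\tag{2}$$

Haris et al. (2022) proved bounds of this form for other links under compatibility and margin conditions, and Abramovich (2024) studied the misclassification risk. Yang and Maiti (2020) analysed a group lasso followed by an adaptive group lasso, with $s$ allowed to diverge. They assume that the conditional variance is bounded below. Their bounds contain a factor exponential in $s$, so they are informative only for $s=O(\log n)$.

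However, a sum of $s$ independent components of fixed size has standard deviation of order $\sqrt s$. Most success probabilities are then close to 0 or 1, and variance and margin conditions cannot hold with fixed constants.

This strong signal regime has been studied for linear predictors, mainly with Gaussian covariates (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2023; Chardon et al., 2024). Matsumoto and Mazumdar (2025) estimated the direction of a sparse coefficient vector and obtained the same order for the logit and probit links. Chen and Mazumdar (2026) found the minimax rate for the whole vector in non-sparse logistic regression, by debiasing an estimate of its length. These results cover neither nonparametric components nor the length of the signal when $p\gg n$.

In this paper we determine the rate for model (1). Put

$$\varepsilon^2(R)=\Big(\frac Rn\Big)^{\frac{2d}{2d+1}}+\frac{R\log p}{n},\qquad \tau^2(R)=\Big(\frac{R\sqrt{\log p}}n\Big)^{\frac{4d}{4d+1}}+\frac{R\log p}{n}.$$

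Under the assumptions of Section 2, over functions with $\sum_j\|f_j\|^2\le R^2$, we prove that

$$\inf_{\hat f}\sup_f E\|\hat f-f\|^2\asymp\begin{cases}s\,\varepsilon^2(R),&F\text{ not normal},\\[2pt] s\,\varepsilon^2(R)+R^2s^2\tau^4(R),&F\text{ normal}.\end{cases}\tag{3}$$

Without a constraint on the norm, (3) holds with $R=\sqrt s$. We also prove that the selection threshold is of order $\tau(R)$ in both cases.

The reason for the two cases is as follows. Many components that are too weak to detect add up to an almost normal noise. Under the probit link this noise is confounded with a rescaling of all the strong components. Under any other link it changes the shape of the response curve, and the two effects can be separated.

Several ingredients come from elsewhere. The rescaling of a probit model by normal heterogeneity is classical (Zeger et al., 1988). Identification through higher cumulants, with the normal law as the exception, goes back to Geary (1942) and Reiersøl (1950) for errors in variables. Our moment identity is the special regressor identity of Lewbel (2000) and Lewbel et al. (2011), applied to an estimated predictor. The quantity $\tau$ is known from white noise models (Ingster and Stepanova, 2014; Kotekal and Gao, 2024). Hiding a sparse signal in the noise is a familiar device in linear regression (Verzelen and Gassiat, 2018).

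Section 2 gives the notation and assumptions, Section 3 the estimator and the upper bounds, and Section 4 the lower bounds. A short discussion follows in Section 5. All proofs are in the appendices.

## 2 Model

Let $1,\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L_2[0,1]$ with regularity greater than $d$ (Cohen et al., 1993). It is ordered by level, with the coarsest level rotated so that the first function is constant. For fixed $d>1$ and $L>0$, let

$$\mathcal H=\Big\{\sum_{k\ge1}\theta_k\psi_k:\ |\theta_k|\le Lk^{-d-1/2}\Big\}.$$

This is a centred Hölder–Zygmund ball. Its elements are uniformly bounded and Lipschitz, and it contains every centred function with a small enough Hölder norm of order $d$.

Let $\Psi_m=(\psi_1,\dots,\psi_m)$ and let $\Pi_m$ be the projection on the span of these functions. Then $|\Psi_m(x)|^2\le Cm$, and $\|h-\Pi_mh\|\le Cm^{-d}$ for $h\in\mathcal H$.

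### *Notations*

We write $\|\cdot\|$ for the $L_2$ norm and $|\cdot|$ for the Euclidean norm. An additive function is always written $u=u_0+\sum_ju_j(x_j)$ with $\int u_j=0$. Thus $\|u\|^2=u_0^2+\sum_j\|u_j\|^2$. We put $\|u\|_{2,1}=|u_0|+\sum_j\|u_j\|$.

For the true function, let $T=\{j:f_j\ne0\}$, $S=f-\alpha$ and $R_f=\max(1,\|S\|)$. Define

$$\|u\|_f^2=\min_{b\in\mathbb R}\{b^2+\|u-bS\|^2\}.$$

Let $Z$ be independent of $X$ with $P(Z>-t)=F(t)$. The $k$th cumulant is denoted $\mathrm{cum}_k$.

The constants $c,C$ may change from line to line and depend only on $d$, $L$, $F$ and the $\delta$ below. The sample size is sufficiently large. "With high probability" means with probability $1-O(n^{-2})$, uniformly in $f$.

### *Assumptions*

**Assumption 1** (On the design). $X$ is uniform on $[0,1]^p$.

**Assumption 2** (On the link). $F$ has a positive, infinitely differentiable density. For some $c_F>0$, all $k\ge1$ and all $|y|\le c_F$,

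$$|F^{(k)}(t)|\le C_ke^{-c_F|t|},\qquad \frac{F'(t+y)^2+F''(t+y)^2}{F(t)\{1-F(t)\}}\le Ce^{-c_F|t|}.$$

If $F$ is normal, it is taken to be standard normal.

**Assumption 3** (On the components). $f$ belongs to the class $\mathcal F(s,R)$ defined by $|\alpha|\le L$, $f_j\in\mathcal H$, $|T|\le s$ and $\|S\|\le R$.

**Assumption 4** (On the dimensions). $s\ge2$, $p\ge\max(n,s^3)$, $1\le R\le(1+2L)\sqrt s$, and $s\varepsilon^2(R)\le n^{-\delta}$ for some fixed $\delta>0$.

Assumption 2 holds for the logit, probit and complementary log-log links. At the largest permitted $R$, the constraint $\|S\|\le R$ is automatic. The last condition in Assumption 4 only asks that the first rate in (3) tend to zero polynomially.

## 3 Methodology & Theoretical Properties

Split the sample into four parts of size $\lfloor n/4\rfloor$, with empirical means $\mathbb P_1,\dots,\mathbb P_4$. The procedure uses $s,d,L,F$ and $\delta$. It does not use $R$.

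### 3.1 *First step: estimation up to a common factor*

The loss is nearly flat in the direction of $S$, so we prevent the penalty from shrinking in that direction. For this we fix the value of the linear functional that Plan and Vershynin (2013) used as a normalisation.

For each power of two $Q\in[1,n]$, put $m=\lceil\varepsilon(Q)^{-1/d}\rceil$ and $\lambda=A\varepsilon(Q)/Q$, where $A$ is a large constant. For each $t\in n^{-1}\mathbb Z\cap[-n,n]$, minimise

$$\mathbb P_1\Big[\int_0^{h(X)}F(y)\,dy-Yh(X)\Big]+\lambda\sum_{j=1}^p\|h_j\|\tag{4}$$

over additive $h$ such that

$$|h_0|\le L,\qquad h_j\in\Pi_m\mathcal H,\qquad \big|\mathbb P_1[(2Y-1)h]-t\big|\le1/n .$$

These are at most $n^3$ convex programs, and infeasible ones are discarded. For the logit link, (4) is the group lasso penalised likelihood.

Among the solutions choose $\hat h$ to minimise $\mathbb P_2\{Y-F(h)\}^2$. Let $g$ be the sum of the $s$ components of $\hat h$ with the largest norms, and put $\tilde f=\hat h_0+g$.

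**Theorem 3.1.** *Under Assumptions 1–4, with high probability, $\|\tilde f-f\|_f^2\le Cs\varepsilon^2(R_f)$.*

*Remark 3.1.* The theorem allows all the components to be wrong by a common factor $1+b$, with $b^2$ of order $s\varepsilon^2(R_f)$. In squared $L_2$ norm this error is multiplied by $R_f^2$. The second step estimates the factor.

### 3.2 *Second step: calibration and selection*

Put $\hat R=\max(1,\|g\|)$ and $M=\lceil\tau(\hat R)^{-1/d}\rceil$, and define

$$\xi=\sqrt{2\pi}\,\hat R\{Y-F(\tilde f)\},\qquad \hat\mu_k=EZ^k+\mathbb P_3[k(-\tilde f)^{k-1}\xi].$$

Let $\hat c_k$ be the usual polynomial expressing the $k$th cumulant through moments, evaluated at $\hat\mu_1,\dots,\hat\mu_k$. For a function $\zeta$ of $(X,Y)$, write

$$U_j(\zeta)=\big\langle\mathbb P_3[\zeta\Psi_M(X_j)],\ \mathbb P_4[\zeta\Psi_M(X_j)]\big\rangle .$$

A characteristic function that is the exponential of a polynomial belongs to a normal law (Marcinkiewicz, 1939). Since $Z$ has an exponential moment, a non-normal $Z$ therefore has infinitely many nonzero cumulants. In that case fix $K\ge4/\delta$ with $\mathrm{cum}_K(Z)\ne0$. Define

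$$\hat\kappa=\begin{cases}\{\hat c_K/\mathrm{cum}_K(Z)\}_+^{1/K},&F\text{ not normal},\\[2pt] \big\{\hat c_2-\max_{|J|\le2s}\sum_{j\in J}U_j(\xi)\big\}_+^{1/2},&F\text{ normal},\end{cases}$$

truncated to $[1/2,2]$. If $\|g\|<1$, put $\hat\kappa=1$ instead. The final estimator is $\hat f=\tilde f/\hat\kappa$.

**Theorem 3.2.** *Under Assumptions 1–4,*

*(i) if $F$ is not normal, $E\|\hat f-f\|^2\le Cs\varepsilon^2(R_f)$;*

*(ii) if $F$ is normal, $E\|\hat f-f\|^2\le C\{s\varepsilon^2(R_f)+R_f^2s^2\tau^4(R_f)\}$.*

*Remark 3.2.* The proof writes $f=(\tilde f+D)/\kappa$ with $D$ small and shows that $\hat\mu_k$ estimates the $k$th moment of $D+\kappa Z$. A high cumulant of this variable is almost free of $D$. For normal $Z$ only the variance contains $\kappa$, so the variance of $D$ has to be estimated and subtracted. This subtraction is a sparse nonparametric counterpart of the correction of Chen and Mazumdar (2026).

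For selection, let $\xi_j=\sqrt{2\pi}\,\hat R\{Y-F(\tilde f-g_j)\}$. With a large constant $A_1$, put

$$\hat T=\{j:U_j(\xi_j)>A_1\tau^2(\hat R)\}.$$

**Theorem 3.3.** *Under Assumptions 1–4, with high probability,*
$$\{j:\|f_j\|\ge C\tau(R_f)\}\subseteq\hat T\subseteq T.$$

## 4 Lower bounds

**Theorem 4.1.** *Under Assumptions 1, 2 and 4, the following hold for all estimators $\check f$ and all selectors $\check T$.*

*(i) $\sup_{\mathcal F(s,R)}E\|\check f-f\|^2\ge cs\varepsilon^2(R)$.*

*(ii) If $F$ is normal, $\sup_{\mathcal F(s,R)}E\|\check f-f\|^2\ge cR^2s^2\tau^4(R)$.*

*(iii) There is $f\in\mathcal F(s,R)$ with $\min_{j\in T}\|f_j\|\ge c\tau(R)$ and $P(\check T\ne T)\ge1/3$.*

Since $R_f\le R$, Theorems 3.2 and 4.1 prove (3). Theorems 3.3 and 4.1 give the selection threshold.

**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold. Let $s\asymp n^a$ with $0<a<1$, let $p\ge n^3$ with $\log p=n^{\rho+o(1)}$ and $0\le\rho<1$, and put no constraint on $\|S\|$. The minimax risk tends to zero polynomially if and only if*

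$$a<\min\Big\{\frac{2d}{3d+1},\frac{2(1-\rho)}3\Big\}\quad\text{for non-normal }F,$$

$$a<\min\Big\{\frac{4d(2-\rho)}{16d+3},\frac{1-\rho}2\Big\}\quad\text{for normal }F.$$

*For $a$ strictly between these two bounds, the probit risk tends to infinity.*

Below the first bound Assumption 4 holds, and the claims follow from (3) with $R\asymp\sqrt s$. Larger values of $a$ are covered because the risk is nondecreasing in $s$.

*Example 4.1.* Take $d=2$ and $p=n^3$. The first row below comes from (2).

| Link | Minimax risk at $s=\sqrt n$ | Critical exponent $a$ |
|---|---|---|
| Identity, Gaussian noise | $n^{-3/10}$ | $4/5$ |
| Logit or complementary log-log | $n^{-1/10}$ | $4/7$ |
| Probit | $n^{1/6}(\log n)^{8/9}$ | $16/35$ |

## 5 Discussion

For a binary response, the price of a diverging number of components is polynomial in $s$. It cannot be avoided even with independent covariates. The logit and probit links have the same selection threshold, but they can have very different estimation rates.

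We assumed a uniform design, whereas Yang and Maiti (2020) work under a restricted eigenvalue condition. Our lower bounds apply to any class of designs that contains the uniform one. The calibration step uses independence, and we do not know the rate under general dependence.

The constants are not uniform as $\delta\to0$ or as $F$ approaches a normal law. The cumulant estimator also needs the link to be known exactly. We use it to establish the rate and make no claim about its performance in small samples. Adaptation to $s$ and $d$ remains open.

## Appendix A Additive functions near the decision boundary

Call an additive function *regular* if its components lie in $C\mathcal H$. Call $\phi:\mathbb R\to\mathbb R$ *admissible* if $|\phi(t)|+|\phi'(t)|+|\phi''(t)|\le Ce^{-c|t|}$.

**Lemma A.1.** *If $D$ is regular and $\|D\|\le\rho\le1$, then $E\exp(|D|/\sqrt\rho)\le C$.*

*Proof.* The Lipschitz bound gives $\|D_j\|_\infty\le C\|D_j\|^{2/3}\le C\sqrt\rho$. Hence $E\exp(\pm D_j/\sqrt\rho)\le\exp(C\|D_j\|^2/\rho)$. Multiply over $j$ and use $|D_0|\le\rho$. ∎

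In particular $E|D|^k\le C_k\rho^{k/2}$. When $\rho\le n^{-c}$, the probability that $|D|$ exceeds a positive constant is smaller than every power of $n$. We call such events negligible.

The next lemma shows that additive functions orthogonal to $g$ are nearly independent of $g$, even on a window of bounded width.

**Lemma A.2.** *Let $g$ be centred and regular with $\sigma=\|g\|\ge1$, and let $\phi$ be admissible.*

*(i) $\sqrt{2\pi}\,\sigma E\phi(g)=\int\phi+O(1/\sigma)$.*

*(ii) Let $u,v,D$ be additive and orthogonal to $g$, with $D$ regular and $\|D\|\le1$. For each fixed $k\ge0$,*
$$|\mathrm{Cov}(uvD^k,\phi(g))|\le C_k\|u\|\|v\|/\sigma^2 .$$

*Proof.* Let $\gamma_j(z)=1-|Ee^{izg_j}|$ and $\Gamma(z)=\sum_j\gamma_j(z)$. We first show that

$$\Gamma(z)\ge c\min(1,z^2)\sigma^2.\tag{5}$$

Let $l_j$ be the length of the range of $g_j$. If $|z|l_j\le1$ and $g_j^*$ is an independent copy of $g_j(X_j)$, then
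$$2\gamma_j\ge E\{1-\cos z(g_j-g_j^*)\}\ge cz^2\|g_j\|^2 .$$
Suppose $|z|l_j>1$. Since $g_j$ is Lipschitz, its law dominates $c$ times Lebesgue measure on its range. Thus
$$\gamma_j=\min_aE\{1-\cos(zg_j-a)\}\ge cl_j\ge c\|g_j\|^2 .$$
This proves (5).

The Fourier transform of $\phi$ satisfies $|\hat\phi(z)|\le C/(1+z^2)$ and $|\hat\phi(z)-\hat\phi(0)|\le C|z|$. Fix a small constant $z_0$. For $|z|\le z_0$ we have $Ee^{izg}=\exp\{-z^2\sigma^2/2+O(|z|^3\sigma^2)\}$. For other $z$, (5) gives $|Ee^{izg}|\le e^{-c\sigma^2}$. Fourier inversion gives (i).

For (ii), take $\|u\|=\|v\|=1$. For complex $|w|\le z_0$, put $h_j=wD_j+izg_j$ and
$$B(w,z)=E[uve^{wD+izg}]-E[uve^{wD}]\,Ee^{izg}.$$

*The case $|z|\le z_0$.* The functions $q_j=e^{h_j}/Ee^{h_j}$ satisfy $|q_j|+|\partial_zq_j|\le C$ and $\|q_j-1\|\le C\|h_j\|$. Let $E_{w,z}$ and $\mathrm{Cov}_{w,z}$ be the mean and the bilinear covariance under the complex product density $\prod_jq_j$. For additive $a$,
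$$\mathrm{Cov}_{w,z}(a_j,g_j)=\langle a_j,g_j\rangle+O(\|a_j\|\|h_j\|).$$
If $a\perp g$, summation and the Cauchy–Schwarz inequality give $|\mathrm{Cov}_{w,z}(a,g)|\le C\|a\|(1+|z|\sigma)$. Since $\partial_zE_{w,z}a=i\,\mathrm{Cov}_{w,z}(a,g)$,

$$E_{w,z}a-E_{w,0}a=O(\|a\|\eta),\qquad \eta=|z|+z^2\sigma.\tag{6}$$

Taking $a=D$ and integrating in $w$ gives
$$Ee^{wD+izg}=Ee^{wD}\,Ee^{izg}\,e^{O(\eta)}.$$
The quantities $E_{w,0}u$, $E_{w,0}v$ and $\mathrm{Cov}_{w,0}(u,v)$ are bounded, and $\mathrm{Cov}_{w,z}(u,v)-\mathrm{Cov}_{w,0}(u,v)=O(|z|)$. With (6) for $u$ and $v$, this gives $E_{w,z}uv-E_{w,0}uv=O(\eta+\eta^2)$. By (5),
$$|B(w,z)|\le C\eta\,e^{C\eta-cz^2\sigma^2}\le C\eta\,e^{-cz^2\sigma^2/2}.$$
The integral of this bound over $z$ is $O(\sigma^{-2})$.

*The case $|z|>z_0$.* The variance of $e^{izg_j}$ is at most $2\gamma_j$. Since $D_j$ and $u_j$ are centred,
$$|Ee^{h_j}|\le1-\gamma_j+C\|D_j\|\sqrt{\gamma_j}+C\|D_j\|^2\le e^{-\gamma_j/2+C\|D_j\|^2},$$
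$$|Eu_je^{h_j}|\le C\|u_j\|(\sqrt{\gamma_j}+\|D_j\|),\qquad|Eu_jv_je^{h_j}|\le C\|u_j\|\|v_j\|,$$
and similarly for $v_j$. Each term in the expansion of $uv$ involves at most two coordinates. Summing these terms gives
$$|B(w,z)|\le C(1+\Gamma)e^{-\Gamma/2}\le Ce^{-c\sigma^2}.$$

Fourier inversion now yields $|\mathrm{Cov}(uve^{wD},\phi(g))|\le C/\sigma^2$ for $|w|\le z_0$. Cauchy's estimate for the $k$th derivative at $w=0$ proves (ii). ∎

The following lemma takes the place of the variance and eigenvalue conditions.

**Lemma A.3.** *There is a constant $C_0$ such that, for every fixed $c_1>0$ and every additive $u$,*
$$E[u^2e^{-c_1|S|}]\le C\|u\|_f^2/R_f,\qquad E[u^2\mathbf 1\{|S|\le C_0\}]\ge c\|u\|_f^2/R_f .$$

*Proof.* Let $\sigma=\|S\|$, and first suppose that $\sigma$ exceeds a large constant. Write $u=a+bS+v$ with $v$ centred and orthogonal to $S$. Then $\|u\|_f^2\asymp a^2+b^2+\|v\|^2$. If $\phi$, $t\phi$ and $t^2\phi$ are admissible, Lemma A.2 gives
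$$\sqrt{2\pi}\,\sigma E[u^2\phi(S)]=\int\{(a+bt)^2+\|v\|^2\}\phi(t)\,dt+O(\|u\|_f^2/\sigma).$$
For the upper bound take $\phi(t)=1/\cosh(c_1t)$. For the lower bound take a nonzero smooth $\phi$ with $0\le\phi\le\mathbf 1_{[-1,1]}$.

If $\sigma$ is bounded, then $\|u\|_f\asymp\|u\|$ and the upper bound is immediate. Expanding and using independence gives $E[u^2S^2]\le C\|u\|^2$. Hence $E[u^2\mathbf 1\{|S|>C_0\}]\le\|u\|^2/2$ for large $C_0$. ∎

Let $D$ be regular with $\|D\|\le\rho$, where $n^{-1}\le\rho\le n^{-c}$. Lemmas A.1 and A.3 give

$$E[D^2e^{C|D|-c|S|}]\le C\rho^2/R_f,\qquad E[e^{C|D|-c|S|}\mid X_j]\le C/R_f.\tag{7}$$

The conditioning is harmless because a change in $X_j$ moves $S$ and $D$ by at most a constant.

Now let $h=f+bS+D$ with $|b|\le1/2$, and let $y(X)$ be bounded by a constant. Given $X$, both $Y$ and $F(h+y)$ differ from $\mathbf 1\{S>0\}$ by at most $Ce^{C|D|-c|S|}$ in mean square. Thus, for fixed $k$,

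$$E\big[(1+|h|)^k\{Y-F(h+y)\}^2\mid X_j\big]\le C/R_f.\tag{8}$$

## Appendix B Proofs of the theorems

We use symmetrisation, contraction, and the inequalities of Bernstein and Talagrand (Boucheron et al., 2013). Talagrand's inequality concerns the supremum $W$ of a centred empirical mean over functions bounded by $b$ with variances at most $\sigma^2$. It gives $W\le2EW+C(\sigma\sqrt{x/n}+bx/n)$ with probability at least $1-e^{-x}$.

**Lemma B.1.** *Suppose $1\le Q\le n$, $|\zeta|\le C$, $E[\zeta^2\mid X_j]\le C/Q$ and $m\log p\le Cn/Q$. Let $e_j=(\mathbb P_i-E)[\zeta\,(1,\Psi_m(X_j))]$. For a fixed vector $a$, with probability at least $1-Cp^{-4}$,*
$$|\langle a,e_j\rangle|\le C|a|\sqrt{\frac{\log p}{nQ}},\qquad|e_j|\le C\sqrt{\frac{m+\log p}{nQ}}.$$
*If the hypotheses hold for all $j$, the second bound also holds for $E\max_j|e_j|$.*

*Proof.* In a unit direction the summands are bounded by $C\sqrt m$ and have variance at most $C/Q$. Also $E|e_j|^2\le Cm/(nQ)$. Apply the two inequalities with $x=4\log p$. The term $\sqrt m\,x/n$ is absorbed by the condition on $m$. For the last claim use a union bound, $|e_j|\le C\sqrt m$ and $p\ge n$. ∎

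### Proof of Theorem 3.1

Take the grid value $Q\in[R_f,2R_f)$, and put $\varepsilon=\varepsilon(Q)$ and $r=\sqrt s\,\varepsilon$. Then
$$n^{-1/2}\le r\le Cn^{-\delta/2},\qquad m\log p\le Cn/Q,\qquad Q(m+\log p)/n\le C\varepsilon^2 .$$
Let $\bar f=\alpha+\sum_j\Pi_mf_j$, so that $\|\bar f-f\|\le Cr$. Since $\|\bar f\|_\infty\le Cs\le n$, the function $\bar f$ is feasible for some $t$. We first show that the solution $h^*$ for this pair $(Q,t)$ satisfies $\|h^*-\bar f\|\le Cr$.

*The basic inequality.* Let $\zeta=F(\bar f)-Y$. By (7), Lemma A.3 and the Cauchy–Schwarz inequality, $|E\zeta u|\le Cr\|u\|/Q$ for all additive $u$. By (8) and Lemma B.1, with high probability,

$$|(\mathbb P_1-E)\zeta u|\le C\varepsilon\|u\|_{2,1}/Q,\qquad|(\mathbb P_1-E)(2Y-1)u|\le C\varepsilon\|u\|_{2,1}\tag{9}$$

for all $u$ with components in the span of $\Psi_m$.

Let $\mathcal A=\{|S|\le C_0,\ |\bar f-f|\le1\}$. The loss in (4) is convex, and $F'$ is bounded below on compact sets. Its first order Taylor remainder from $\bar f$ to $\bar f+u$ is therefore at least $c\mathbf 1_{\mathcal A}\min(u^2,1)$. The penalty increases by at least $\lambda(\|u\|_{2,1}-3\sqrt s\|u\|)$. Hence, for large $A$, any $u$ that does not increase the objective satisfies

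$$c\,\mathbb P_1[\mathbf 1_{\mathcal A}\min(u^2,1)]+\tfrac\lambda2\|u\|_{2,1}\le4\lambda\sqrt s\|u\|.\tag{10}$$

Suppose $\|h^*-\bar f\|>\rho=A'r$, where $A'$ is a large constant. Shrink $h^*-\bar f$ to a multiple $u$ with $\|u\|=\rho$. By convexity $\bar f+u$ is feasible and (10) holds. In particular $\|u\|_{2,1}\le8\sqrt s\rho$.

*The role of the constraint.* Feasibility gives $|\mathbb P_1(2Y-1)u|\le2/n$. By (9), $|E(2Y-1)u|=o(\rho)$. On the other hand,
$$E(2Y-1)S\ge E|S|-C\ge c\|S\|-C,$$
where the last step uses $ES^4\le3\|S\|^4+C\|S\|^2$. Let $b$ attain the minimum in $\|u\|_f$. Then
$$|b|(c\|S\|-C)\le\|u-bS\|+o(\rho).$$
It follows that $\rho\le|b|\|S\|+\|u-bS\|\le C\|u\|_f+o(\rho)$, so $\|u\|_f\ge c\rho$. Lemmas A.1 and A.3 now give
$$E[\mathbf 1_{\mathcal A}\min(u^2,1)]\ge c\rho^2/Q .$$

*Passing to the sample.* Consider the supremum of $|(\mathbb P_1-E)\mathbf 1_{\mathcal A}\min(u^2,1)|$ over all $u$ with components in the span of $\Psi_m$, $\|u\|\le\rho$ and $\|u\|_{2,1}\le8\sqrt s\rho$. Apply symmetrisation and contraction, and then Lemma B.1 with $\zeta$ equal to $\mathbf 1_{\mathcal A}$ times a random sign. This bounds the mean of the supremum by $Cr\rho/Q$.

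The functions are bounded by 1 and have variance at most $C\rho^2/Q$. By Talagrand's inequality the supremum is at most $Cr\rho/Q$ with high probability. Then (10) gives $c\rho^2\le(C+4A)r\rho$, which is false for large $A'$. Thus $\|h^*-f\|\le Cr$.

*The choice among candidates.* Let $\mathcal B(h)=E\{F(h)-F(f)\}^2$. By (7), $\mathcal B(h^*)\le Cr^2/Q$. The variable $\{Y-F(h)\}^2-\{Y-F(f)\}^2$ is bounded, with mean $\mathcal B(h)$ and variance at most $4\mathcal B(h)$. Bernstein's inequality and a union bound give, with high probability,
$$\mathcal B(\hat h)\le3\mathcal B(h^*)+C\log n/n\le Cr^2/Q .$$

Suppose $\|\hat h-f\|_f>\rho'=A''r$, and shrink $\hat h-f$ to a multiple $u$ with $\|u\|_f=\rho'$. Since $F$ is increasing, $\mathcal B(f+u)\le\mathcal B(\hat h)$. Write $u=bS+D$ with $|b|,\|D\|\le\rho'$; the function $D$ is regular. On $\{|S|\le C_0\}$ we have $|u|\le1$ outside a negligible event. Lemma A.3 gives $\mathcal B(f+u)\ge c\rho'^2/Q$, a contradiction for large $A''$.

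Hence $\sum_j\hat h_j$ is within $Cr$ of $(1+b)S$ for some $|b|\le Cr$, and $|\hat h_0-\alpha|\le Cr$. The function $(1+b)S$ has at most $s$ components, so passing to $g$ at most doubles the distance. ∎

### Proof of Theorem 3.2

The loss is always at most $Cs$, so events of probability $O(n^{-2})$ can be ignored. Condition on the first two subsamples and on the event in Theorem 3.1. Write $\varepsilon=\varepsilon(R_f)$, $\tau=\tau(R_f)$, $r=\sqrt s\,\varepsilon$ and $\sigma=\|g\|$.

We have $g=(1+b)S+u^*$ with $|b|,\|u^*\|\le Cr$, so $\hat R\asymp R_f$. If $\sigma<1$, then $\|S\|\le2$ and $\|\tilde f-f\|\le Cr$ already. Suppose that $\sigma\ge1$, and define
$$\kappa=\sigma^2/\langle f,g\rangle,\qquad D=\kappa f-\tilde f,\qquad N=D(X)+\kappa Z .$$
Then $D\perp g$ and $\kappa=1+b+O(r/\sigma)$. Hence $D$ is regular and $\|D\|\le Cr$. Since $f=(\tilde f+D)/\kappa$,

$$\|\hat f-f\|\le C(r+\sigma|\hat\kappa-\kappa|).\tag{11}$$

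Note also that $n^{-1/2}\le\varepsilon\le Cr/\sigma$, because $\sigma\le C\sqrt s$.

*The moments.* Put $H(t,y)=F\{(t+y)/\kappa\}-F(t)$. Then $E[\xi\mid X]=\sqrt{2\pi}\,\sigma H(\tilde f,D)$. Since $F\{(t+y)/\kappa\}=P(t>-y-\kappa Z)$, Fubini's theorem gives

$$\int k(-t)^{k-1}H(t,y)\,dt=E(y+\kappa Z)^k-EZ^k.\tag{12}$$

By Taylor's theorem and Assumption 2,

$$H(t,y)=\sum_{l=0}^{l_0}\phi_l(t)y^l+O\big(|y|^{l_0+1}e^{C|y|-c|t|}\big).\tag{13}$$

The functions $\phi_0/r,\phi_1,\dots,\phi_{l_0}$ are admissible. They remain so after multiplication by a fixed polynomial and a shift by $\hat h_0$. By Lemma A.1 we can choose the constant $l_0$ so that $|D|^{l_0+1}e^{C|D|}$ has $L_2$ norm at most $n^{-3}$.

Apply Lemma A.2(i) to the term $l=0$. For $l\ge1$ apply both parts of that lemma with $u=D$ and $v=1$, noting that $\|D^l\|\le Cr$. This gives
$$E[k(-\tilde f)^{k-1}\xi]=E\int k(-t)^{k-1}H(t,D)\,dt+O(r/\sigma).$$
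By (12), the bias of $\hat\mu_k$ for $EN^k$ is $O(r/\sigma)$. By (8), its variance is at most $C\sigma/n\le C\varepsilon^2$. Thus, for fixed $k$,

$$E(\hat\mu_k-EN^k)^2\le Cr^2/\sigma^2.\tag{14}$$

*Part (i).* By independence, $\mathrm{cum}_K(N)=\kappa^K\mathrm{cum}_K(Z)+\mathrm{cum}_K(D)$. Moreover,
$$|\mathrm{cum}_K(D)|\le CE|D|^K\le Cr^{K/2}\le C/n .$$
The map from $(\hat\mu_1,\dots,\hat\mu_K)$ to $\hat\kappa$ is bounded. It is Lipschitz in a fixed neighbourhood of the moments of $Z$, and the moments of $N$ converge to those of $Z$. Therefore
$$|\hat\kappa-\kappa|\le C\max_{k\le K}|\hat\mu_k-EN^k|+C/n .$$
Part (i) follows from (11) and (14).

*Part (ii).* Here $\mathrm{cum}_2(N)=\kappa^2+V$, where $V=\sum_j\|D_j\|^2$. By the same Lipschitz argument, it suffices to prove that, with high probability,

$$\Big|\max_{|J|\le2s}\sum_{j\in J}U_j(\xi)-V\Big|\le C(r/\sigma+s\tau^2).\tag{15}$$

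Let $u$ be centred, additive and orthogonal to $g$. Use (13) and Lemma A.2, with $v=1$ for $l=0$ and $v=D$ for $l\ge1$. Together with (12) for $k=1$, this gives

$$E[\xi u]=E\Big[u\int H(t,D)\,dt\Big]+O(r\|u\|/\sigma)=\langle D,u\rangle+O(r\|u\|/\sigma).\tag{16}$$

The bias bounds for $k=1,2$ imply $|E\xi g|\le Cr$. Since $\langle D,g\rangle=0$, the outer equality in (16) also holds for $u=g$. It therefore holds for every centred additive $u$.

Let $\theta_j=E[\xi\Psi_M(X_j)]$. By (16) and duality, the array $(\theta_j)$ is within $Cr/\sigma$, in Euclidean norm, of the array of the first $M$ coefficients of the $D_j$. Both $\theta_j$ and $D_j$ vanish unless $f_j\ne0$ or $g_j\ne0$, which happens for at most $2s$ indices. Since $M^{-2d}\le C\tau^2$,

$$\sum_j|\theta_j|^2\le Cr^2,\qquad\Big|\sum_j|\theta_j|^2-V\Big|\le C(r^2/\sigma+s\tau^2).\tag{17}$$

Put $\nu^2=R_f\log p/n$. The definition of $\tau$ gives $M\log p\le Cn/R_f$ and $R_f\sqrt{M\log p}/n\le C\tau^2$. Let $e_j,e_j'$ be the errors of the two empirical means in $U_j$. Then
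$$U_j-|\theta_j|^2=\langle\theta_j,e_j\rangle+\langle\theta_j+e_j,e_j'\rangle .$$
By (8), Lemma B.1 applies to $\xi/\hat R$. Use it first for $e_j$, and then for $e_j'$ conditionally on $e_j$. With high probability, for all $j$,

$$\big|U_j-|\theta_j|^2\big|\le C(\nu|\theta_j|+\tau^2).\tag{18}$$

By (17), the right side summed over any $2s$ indices is at most $Cs(\nu\varepsilon+\tau^2)$. Finally, $\nu(R_f/n)^{d/(2d+1)}$ is the geometric mean of the two terms of $\tau^2$, with weight $1/(4d+2)$ on $\nu^2$. Hence $\nu\varepsilon\le2\tau^2$. Combining this with (17) proves (15). ∎

### Proof of Theorem 3.3

Condition as before, and now let $\theta_j=E[\xi_j\Psi_M(X_j)]$. By (8) with $y=-g_j$, the proof of (18) applies to $U_j(\xi_j)$. That proof does not use the form of the link or the restriction $\sigma\ge1$.

The term $F(\tilde f-g_j)$ is independent of $X_j$. Hence $\theta_j$ consists of the first $M$ coefficients of $G_j\circ f_j$, where
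$$G_j(y)=\sqrt{2\pi}\,\hat R\,EF(f-f_j+y).$$
For $j\notin T$ this gives $\theta_j=0$, so $j\notin\hat T$ when $A_1$ is large.

Lemma A.3 with $u=1$ gives $G_j'\asymp1$ on bounded intervals. Therefore $\langle G_j\circ f_j,f_j\rangle\ge c\|f_j\|^2$, and $G_j\circ f_j$ has standard deviation at most $C\|f_j\|$. For $j\in T$, the inner product with $\Pi_Mf_j$ then gives $|\theta_j|\ge c\|f_j\|-C\tau$. By (18), $U_j(\xi_j)\ge|\theta_j|^2/2-C\tau^2$. This exceeds the threshold when $\|f_j\|\ge C\tau$. ∎

### Proof of Theorem 4.1

We use the standard reductions in Tsybakov (2009, Chapter 2). Write $\varepsilon=\varepsilon(R)$, $\tau=\tau(R)$, $n_*=n/R$, $s'=\lfloor s/2\rfloor$ and $q=\lfloor p/(2s)\rfloor$. Fix
$$S(x)=c_1R\,s'^{-1/2}\sum_{j\le s'}\psi_1(x_j),$$
with $c_1\le1/2$ small enough that the components lie in $\mathcal H$. By Lemma A.3, $Ee^{-c_F|S|}\le C/R$.

From the remaining coordinates form $s'$ disjoint blocks of size $q$. There is room for a second family of such blocks, disjoint from the first.

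All alternatives have the form $S+D$, where $D$ has one component in each block and $\|D\|\le Cn^{-\delta/2}$. Let $\omega$ be a fixed smooth odd function with bounded derivatives and values in $[-c_F,c_F]$, equal to the identity near zero. By Lemma A.1, replacing $F(S+D)$ by $F(S+\omega(D))$ changes the law of the sample by $o(1)$ in total variation. We make this replacement whenever we compute a divergence.

*Part (i).* Let $m=\lceil\varepsilon^{-1/d}\rceil$. Take a set of at least $2^{m/8}$ vectors in $\{-1,1\}^m$ with mutual Hamming distances at least $m/8$. Independently for each block $l$, draw uniformly a coordinate $J_l$ in the block and a vector $\eta_l$ from this set. Put
$$D=c_0\varepsilon m^{-1/2}\sum_l\sum_{k\le m}\eta_{lk}\psi_k(x_{J_l}).$$
For small $c_0$ we have $S+D\in\mathcal F(s,R)$.

Distinct choices within a block are at squared distance at least $c_0^2\varepsilon^2/2$. The logarithm of their number is at least $c(m+\log p)\ge cn_*\varepsilon^2$.

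By Assumption 2 and the independence of $S$ and $D$, the Kullback–Leibler divergence of the sample from the model $f=S$ is at most $Cn_*s'c_0^2\varepsilon^2$. The blocks are independent under the prior. Their mutual informations with the sample therefore sum to at most this quantity.

For small $c_0$, Fano's inequality shows that every decoder errs in a constant fraction of the blocks on average. Decode each block by the choice nearest to $\check f$. Each error costs at least $c_0^2\varepsilon^2/8$, which proves (i).

Parts (ii) and (iii) use a second prior. Let $\chi$ be smooth and supported in $(0,1)$, such that $\chi(U)$ is symmetric with variance 1 when $U$ is uniform on $[0,1]$. Put $\gamma=c_0\tau$ and $M=\lceil\tau^{-1/d}\rceil$. With $J_l$ as above and independent uniform signs $\eta_{lk}$, let

$$D=\gamma\sum_{l\le s'}\sum_{k\le M}\eta_{lk}\,\chi(Mx_{J_l}-k+1).\tag{19}$$

For every draw, $D(X)$ is a sum of $s'$ independent copies of $\gamma\chi(U)$. Hence $\bar F(t)=EF(t+D(X))$ does not depend on the draw. Since $\tau\le C\varepsilon$, we have $S+D\in\mathcal F(s,R)$ for small $c_0$.

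**Lemma B.2.** *For small $c_0$, the law of the sample averaged over (19) is within $o(1)$, in total variation, of the law under $P(Y=1\mid X)=\bar F(S(X))$.*

*Proof.* Insert $\omega$ in both laws and write $G_t(y)=F(t+\omega(y))$. By the symmetry of $D$, $\bar F(1-\bar F)\ge F(1-F)/4$.

Take two draws $D,D'$. For one observation, the mean of the product of their likelihood ratios under the reference law is

$$1+E\left[\frac{\mathrm{Cov}\{G_S(D),G_S(D')\mid S\}}{\bar F(S)\{1-\bar F(S)\}}\right].\tag{20}$$

Let $(W_l,W_l')$ be the contributions of block $l$ to $(D,D')$. These pairs are independent over $l$. Replace them one at a time by pairs with the same marginals and independent entries. At the end the covariance is zero. If $J_l\ne J_l'$, the replacement changes nothing.

If $J_l=J_l'$, then $W_l'$ equals $W_l$ times an independent sign with mean $\rho_l=M^{-1}\sum_k\eta_{lk}\eta_{lk}'$. Given the other blocks, the change is $\mathrm{Cov}\{G_t(a+W_l),G_t(a'+W_l')\}$ for some $a,a'$. Split both functions into odd and even parts in their random argument. The cross terms vanish by symmetry. The odd parts contribute at most $C|\rho_l|\gamma^2\|G_t'\|_\infty^2$, and the even parts at most $C\gamma^4\|G_t''\|_\infty^2$.

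By Assumption 2, (20) is therefore at most
$$1+\frac CR\sum_l\mathbf 1\{J_l=J_l'\}(|\rho_l|\gamma^2+\gamma^4).$$
So one plus the chi-squared divergence of the mixture is at most $(1+\Lambda/q)^{s'}$, where
$$\Lambda=E\exp\{Cn_*(|\rho_1|\gamma^2+\gamma^4)\}.$$

If $\log p\ge n_*^{1/(2d+1)}$, then $n_*\tau^2\le2\log p$, so $\Lambda\le p^{Cc_0^2}$. Otherwise $n_*\tau^4\le C$ and $n_*^2\tau^4/M\le C\log p$. The bound $Ee^{a|\rho_1|}\le2e^{a^2/(2M)}$ then gives $\Lambda\le Cp^{Cc_0^4}$.

In both cases $\Lambda\le Cp^{1/6}$ for small $c_0$. Since $s'/q\le Cp^{-1/3}$, the divergence tends to zero. ∎

*Part (iii).* Apply Lemma B.2 to each of the two families of blocks. The two mixtures are close to the same law, and hence to each other. No support $T$ occurs under both priors. Thus every selector errs with probability at least $1/2-o(1)$ under one of them. Each nonzero component has norm at least $\gamma$, because those of $S$ have norm at least $c/\sqrt s$ and $\sqrt s\,\tau\to0$.

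*Part (ii).* Fix an integer $K'\ge1+4/\delta$. We first choose $\chi$ so that $\chi(U)$ has the first $K'$ moments of $N(0,1)$.

Take the Gauss–Hermite rule for $N(0,1)$ with nodes $0,\pm a_1,\dots,\pm a_{K'}$. It has weight $w_i>0$ at each of $\pm a_i$, and $2\sum_iw_i<1$. Let $0\le\vartheta\le1$ be smooth and supported in $(0,1)$. Build $\chi$ from copies of $a_i\vartheta$ and $-a_i\vartheta$, rescaled to disjoint intervals of length $\ell_i$. Then $\chi(U)$ is symmetric, and its even moments are correct if
$$2\sum_i\ell_ia_i^{2k}\int\vartheta^{2k}=EZ^{2k},\qquad k=1,\dots,K'.$$
This is a nonsingular Vandermonde system. Its solution tends to $(w_i)$ as $\vartheta\to1$ in $L_1$. For $\vartheta$ close enough to 1 the lengths are positive and the intervals fit in $(0,1)$.

Let $V=s'\gamma^2$. Replace the $s'$ summands of $D(X)$ one at a time by $N(0,\gamma^2)$ variables. By Taylor's theorem, the total change in $\bar F(t)$ is at most $Cs\gamma^{K'+1}\le Cn^{-2}$, uniformly in $t$. For standard normal $F$,
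$$EF(t+\sqrt VZ)=F\big(t/\sqrt{1+V}\big).$$
Together with Lemma B.2, this shows that the mixture over $S+D$ is within $o(1)$, in total variation, of the model with
$$f=S/\sqrt{1+V}\in\mathcal F(s,R).$$
Every $S+D$ is at distance at least $\|S\|\{1-(1+V)^{-1/2}\}\ge cRs\tau^2$ from this function. Le Cam's two hypothesis argument gives (ii). ∎
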